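# The Price of Dual Aggregation in Federated Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods for composite problems, such as FedDualAvg and FeDualEx, combine dual variables because averaging primal models destroys sparsity. We determine the cost of this design. Suppose that $M$ clients take $K$ dual steps in each of $R$ rounds, and that the server combines primal models $S$ times. On smooth convex problems, the best achievable error is

$$
\frac{\beta B}{SKR}+\min\Big\{\frac{\beta B}{SR},\frac{\sigma\sqrt B}{\sqrt{KR}}\Big\}+\frac{\sigma\sqrt B}{\sqrt{MKR}},
$$

up to a subpolynomial factor and a factor $\log M$. The lower bound allows arbitrary adaptive and randomized coefficients. It shows that each primal aggregation buys a proportional share of acceleration. For sequential methods with continuous coefficient rules, we establish the trade-off up to an absolute constant.

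## 1 Introduction

Regularizers give learned models useful structure, such as sparsity or low rank, which an average of models usually lacks. Yuan et al. (2021) named this the *curse of primal averaging*, and proposed aggregating dual variables instead. Bai and Bullins (2023) carried the principle to saddle point problems with Federated Dual Extrapolation (FeDualEx). In both algorithms, every query is the mirror image of a linear combination of earlier gradients. Primal points are averaged only to form the output.

For convex objectives, both analyses give an optimization term of order $1/(KR)$ and a communication term of order $R^{-2/3}$. Unrestricted methods attain $1/(KR)^2$ and $R^{-2}$ (Woodworth et al., 2021). One might hope to close this gap with better step sizes, dual momentum or control variates. Failing that, a few primal averages might suffice.

We show that neither approach closes the gap, and we quantify the progress that is possible (Table 1).

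| Methods | Optimization term | Communication term |
|---|---|---|
| **Purely dual (this paper)** | $\beta B/(KR)$ | $\min\{\beta B/R,\ \sigma\sqrt{B/(KR)}\}$ |
| **$S$ primal aggregations (this paper)** | $\beta B/(SKR)$ | $\min\{\beta B/(SR),\ \sigma\sqrt{B/(KR)}\}$ |
| Unrestricted (Woodworth et al., 2021) | $\beta B/(KR)^2$ | $\min\{\beta B/R^2,\ \sigma\sqrt{B/(KR)}\}$ |

*Table 1: Optimal rates, up to subpolynomial factors and powers of $\log M$. Here $\beta$ is the smoothness, $B$ the diameter bound and $\sigma^2$ the variance. The common statistical term is omitted.*

**Our Contributions:**

- We construct an explicit instance that is hard for every method with $S$ primal aggregations. For purely dual methods, a cube with an $\ell_1$ regularizer suffices. This is the geometry of the first experiment of Bai and Bullins (Section 4.1).
- We give a nearly matching algorithm for every $S$ (Section 4.2).
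- We remove the subpolynomial factor in the sequential setting, for coefficients that depend continuously on the history (Section 5).

## 2 Related Work

Wang and Kale (2026) report an improved $R^{-2/3}$ term for federated composite variational inequalities. Glasgow et al. (2022) prove sharp lower bounds for FedAvg, and Novoselov et al. (2026) prove lower bounds for federated variational inequalities. The closest result to ours is the min-max rate of Woodworth et al. (2021). We use their argument for limiting progress per round, which builds on Arjevani et al. (2023). Their lower bound is attained by accelerated methods up to logarithms, so it cannot detect a cost of dual aggregation.

Acceleration is impossible under relative smoothness (Dragomir et al., 2022; Aguirre and Ostrovskii, 2026). Our objectives are smooth in the Euclidean sense, so they can be accelerated. Ma and Chen (2026) limit what predetermined step sizes can achieve for gradient descent, while Bok and Altschuler (2025) accelerate proximal gradient descent by step sizes alone. We are not aware of an earlier lower bound that depends on the number of primal aggregations.

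Our instances smooth a maximum of affine functions, as in Guzmán and Nemirovski (2015). The upper bound combines dual averaging (Xiao, 2010) with the extrapolation of Beck and Teboulle (2009), in the spirit of gradient sliding (Lan, 2016). Section 5 uses performance estimation duality (Drori and Teboulle, 2014; Taylor et al., 2017) and the matrix geometric mean of Drury (2015).

## 3 Preliminaries and Definitions

**Notations.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\Pi$ is the projection onto the feasible set. We write

$$
\mathcal E(t)=\exp\big(C\sqrt{\ln(4t)\ln\ln(4t)}\big)=t^{o(1)},
$$

where the absolute constant $C$ may change between occurrences.

### 3.1 Composite Problems

We minimize $\phi=f+\psi$ over a compact convex set $\mathcal X\ni0$ with $\frac12\operatorname{diam}(\mathcal X)^2\le B$. The optimal value is $\phi^\star$. Both functions are convex and finite, and $\nabla f$ is $\beta$-Lipschitz. Every client receives unbiased stochastic gradients of $f$ with variance at most $\sigma^2$.

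This is the saddle point problem of Bai and Bullins with a singleton maximizing set, and the duality gap equals $\phi-\phi^\star$. Their generalized proximal operator becomes

$$
\operatorname{Mir}_\tau(\omega)=\arg\min_{x\in\mathcal X}\big\{\tfrac12\|x\|^2+\tau\psi(x)-\langle\omega,x\rangle\big\},\qquad\tau\ge0.
$$

### 3.2 Dual Methods and Primal Aggregation

**Definition 1 ($S$-method).** The server keeps a linear space, the *pool*, which starts as $\{0\}$.

1. In each of $R$ rounds, each of $M$ clients makes $K$ successive queries. A query has the form $\operatorname{Mir}_\tau(\omega)$, with $\omega$ in the span of the pool and that client's earlier replies.
2. After the round, all replies are added to the pool.
3. After at most $S$ of the rounds, the server also performs a *primal aggregation*. It adds to the pool all points $\operatorname{Mir}_\tau(\omega)$ with $\tau\ge0$ and $\omega$ in the pool.

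The output $\hat x$ is a feasible point of the final pool. All choices may be adaptive and randomized, and may use full knowledge of $f$. A method is *purely dual* if its only primal aggregation follows the last round.

FedDualAvg and FeDualEx, started at the dual origin, are purely dual, with FeDualEx using two queries per local step. They remain so under arbitrary scalar step sizes, dual momentum, gradient control variates and output weights.

## 4 The Optimal Rate with $S$ Primal Aggregations

### 4.1 The Lower Bound

**Theorem 1 (Main).** *Let $1\le S\le R$, and set*

$$
N=\min\Big\{KR,\ 2R\ln(eM)+\frac{2\beta\sqrt{BKR}}{S\sigma}\Big\},
$$

*with $N=KR$ if $\sigma=0$. There is an instance, with $\psi=0$ and $\mathcal X$ a polytope, on which every $S$-method satisfies*

$$
\mathbb E[\phi(\hat x)]-\phi^\star\ge\frac1{\mathcal E(N/S)}\left(\frac{\beta B}{SKR}+\min\Big\{\frac{\beta B}{SR\ln(eM)},\frac{\sigma\sqrt B}{\sqrt{KR}}\Big\}\right).
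$$

*For purely dual methods, the bound with $S=1$ also holds on a cube $[-r,r]^d$, with $\psi=\lambda\|\cdot\|_1$ and any sufficiently small $\lambda\ge0$.*

Thus no purely dual method improves the $1/(KR)$ term of FeDualEx by a polynomial factor, even with exact gradients and arbitrarily many clients. If $\sigma\ge\beta\sqrt{BK/R}$, its error is at least $\beta B/(R\ln(eM))^{1+o(1)}$. Even with a primal aggregation in every round, the dual local steps limit the optimization term to about $\beta B/(KR^2)$.

**Outline of Proof Technique.** The classical hard function is a smoothed maximum of $T$ affine pieces. Offsets force the pieces to be discovered in order. These offsets accumulate, which limits the bound to $T^{-2}$.

We use the saturation of the mirror map to reuse offsets. Each group of coordinates acts as a relay, switched by the weights that the method places on known gradients. Appendix A builds networks of relays, called *locks*, in which a large total weight raises the maximum. A recursion produces locks of depth $T$ and squared diameter $T^{1+o(1)}$. Appendix B chains cones over these locks to obtain the following statement.

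**Proposition 1.** *For all integers $T,J\ge1$, there are an instance with $\psi=0$ and $\mathcal X$ a polytope, and subspaces $V_0\subseteq V_1\subseteq\cdots$, such that:*

1. *If $\omega\in V_i$, then $\nabla f(\Pi\omega)\in V_{i+1}$ and $\Pi\omega\in V_{i+T}$.*
2. *If $x\in V_i$ and $i<(J-1)T$, then $f(x)-\phi^\star\ge\beta B/(\mathcal E(T)J^2T)$.*
3. *$\|\nabla f\|^2\le\beta^2B/(J^3T)$ everywhere.*

A gradient therefore advances the method by at most one subspace, and a primal aggregation by at most $T$.

### 4.2 A Nearly Matching Algorithm

**Algorithm 1.** Fix an epoch length $n$ and a step size $\eta$. Set $a_0=z_0=0$ and $\alpha_j=2/(j+1)$. For $j=1,\dots,S$:

1. Set $y_j=(1-\alpha_j)a_{j-1}+\alpha_jz_{j-1}$.
2. For $k=0,\dots,n$, set $x_k=\operatorname{Mir}_{\eta k}(y_j-\eta\sum_{i<k}g_i)$, where $g_i$ is a stochastic gradient at $x_i$.
3. Set $a_j=\frac1n\sum_{k=1}^nx_k$ and $z_j=z_{j-1}+(x_n-y_j)/\alpha_j$.

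Return $a_S$. Step 3 is the only primal aggregation in an epoch.

**Theorem 2.** *With $\eta=\min\{1/(2\beta),\,2\sqrt B/(\sigma\sqrt{nS^3})\}$,*

$$
\mathbb E[\phi(a_S)]-\phi^\star\le\frac{8\beta B}{nS^2}+\frac{4\sigma\sqrt B}{\sqrt{nS}}.
$$

The proof is in Appendix C. One client can run the algorithm with $n=K\lfloor R/S\rfloor$. Alternatively, all clients can query one common point per round, which gives $n=\lfloor R/S\rfloor$ and variance $\sigma^2/(MK)$. The better choice achieves the rate in the abstract. The statistical term in that rate is unavoidable when $f$ is known only through its oracle (Nemirovski and Yudin, 1983).

**Remark on Scope.** The hard instances are high-dimensional. Their stochastic gradients are bounded, but when $\sigma>0$ the bound may grow with $K$. Coordinatewise preconditioning falls outside Definition 1.

## 5 A Sharp Bound in the Sequential Setting

Split $T$ steps into consecutive epochs of lengths $K_1,\dots,K_S$. With $\psi=0$ and exact gradients, consider

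$$
\omega_t=-\sum_{s<t}H_{ts}g_s+\sum_{s\text{ in an earlier epoch}}W_{ts}x_s,\qquad x_t=\Pi\omega_t,\qquad g_t=\nabla f(x_t).\tag{1}
$$

**Theorem 3.** *Suppose that the coefficients at step $t$ are continuous functions of the Gram matrix of $(x_s,g_s)_{s<t}$. Then there is an instance in $\mathbb R^{2T+1}$ with*

$$
\min_{t\le T}f(x_t)-\phi^\star\ge\frac{\beta B}{144\big(\sum_j\sqrt{K_j}\big)^2}.
$$

An averaged output counts as one more epoch of length one. For equal epochs, Theorems 2 and 3 therefore give the rate $\Theta(\beta B/(ST))$. The proof is in Appendix D.

## 6 Conclusion and Future Work

Up to the stated factors, the acceleration available to dual methods is proportional to the number of primal aggregations. It remains open whether the subpolynomial factor in Theorem 1 can be removed, and whether a cube is hard for every $S$.

## References

- Aguirre, Ostrovskii (2026). Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
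- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Bai, Bullins (2023). Federated composite saddle point optimization. arXiv:2305.15643.
- Beck, Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*
- Bok, Altschuler (2025). Accelerating proximal gradient descent via silver stepsizes. *COLT.*
- Dragomir, Taylor, d'Aspremont, Bolte (2022). Optimal complexity and certification of Bregman first-order methods. *Math. Program.*
- Drori, Teboulle (2014). Performance of first-order methods for smooth convex minimization. *Math. Program.*
- Drury (2015). Principal powers of matrices with positive definite real part. *Linear Multilinear Algebra.*
- Glasgow, Yuan, Ma (2022). Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS.*
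- Guzmán, Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity.*
- Lan (2016). Gradient sliding for composite optimization. *Math. Program.*
- Ma, Chen (2026). A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.*
- Novoselov, Dorn, Dvinskikh, Gasnikov (2026). Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641.
- Taylor, Hendrickx, Glineur (2017). Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*
- Wang, Kale (2026). Faster rates for federated variational inequalities. arXiv:2602.09164.
- Woodworth, Bullins, Shamir, Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT.*
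- Xiao (2010). Dual averaging methods for regularized stochastic learning and online optimization. *JMLR.*
- Yuan, Zaheer, Reddi (2021). Federated composite optimization. *ICML.*

# Appendices

## A Construction of Locks

### A.1 Definitions

A *network* of depth $T$ has finitely many *pieces* $i$, each with a rank in $[T]$, and finitely many *relays* $k$. Relay $k$ has an amplitude $a_k>0$, a threshold $c_k\ge0$, a width $w_k\ge1$ and a pattern $v_k\in[-1,1]^{\text{pieces}}$. For a state $s\in\mathbb R^{\text{relays}}$, define

$$
\varphi_i(s)=b_i-\sum_ka_kv_{ki}s_k,\qquad\Phi(s)=\max_i\varphi_i(s).
$$

The *size* of the network is $\sum_ka_kw_k$. Its *reach* is $\max_i(|b_i|+\sum_ka_k|v_{ki}|)$.

A *load* is a vector $p\in\mathbb R^{\text{pieces}}$, with total $P=\sum_ip_i$. Let $\operatorname{rk}(p)$ be the largest rank in its support, with $\operatorname{rk}(0)=0$. Relay $k$ is *off* if $\langle v_k,p\rangle\le c_k$, and *on* if $\langle v_k,p\rangle\ge c_k+w_k$.

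A state $s$ is *compatible* with $p$ if there are *nominal values* $s_k^\circ\in[0,1]$ with $|s_k-s_k^\circ|\le1/w_k$, where $s_k^\circ=0$ for off relays and $s_k^\circ=1$ for on relays.

**Definition 2 (Lock).** A network of depth $T$ is a $(T,h,\delta,\Theta)$-*lock* if every load and compatible state satisfy:

- **(L1)** Every maximal piece has rank at most $\operatorname{rk}(p)+1$.
- **(L2)** $\Phi\ge-h$. If $p=0$, then $\Phi\le0$.
- **(L3)** If $\operatorname{rk}(p)<T$, then $\Phi\ge-\delta$. If also $P\ge\Theta$, then $\Phi\ge h$.

Increasing $\delta$ or $\Theta$ preserves these properties. *Scaling* by $\gamma>0$ multiplies every $a_k$ and $b_i$ by $\gamma$. It scales $h$, $\delta$, size and reach, and leaves $\Theta$ unchanged.

When we combine networks, their patterns are extended by zero, so compatibility passes to each part. Every term we add is the same for all pieces of a part. Hence a maximal piece of the whole is maximal within its part.

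### A.2 Two Operations

**Lemma 1 (Doubling).** *Let $\mathcal A$ be a $(T,h,\delta,\Theta')$-lock and $\mathcal B$ a $(T,3h,3h,\Theta)$-lock, with $\Theta\ge48$. Take their union and subtract $12h/\Theta$ from every piece. Add two relays of amplitude $6h$ and width $\Theta$:*

- *a guard, with threshold $0$ and pattern $0$ on $\mathcal A$, $-1$ on $\mathcal B$;*
- *a trigger, with threshold $\Theta'/12+\Theta$ and pattern $1/12$ on $\mathcal A$, $-1$ on $\mathcal B$.*

*The result is a $(T,\,2h,\,\delta+24h/\Theta,\,\Theta'+37\Theta)$-lock.*

*Proof.* Property (L1) is inherited. Let $\Phi^\circ$ be the maximum with the two new relays at their nominal values and without the subtracted constant. Then

$$
\Phi^\circ-24h/\Theta\le\Phi\le\Phi^\circ,\qquad24h/\Theta\le h/2.
$$

At nominal values, the new relays lower $\mathcal A$ by at most $h/2$ and never lower $\mathcal B$. Both are off when $p=0$. This proves (L2).

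Suppose that $\operatorname{rk}(p)<T$, and let $P_A,P_B$ be the totals on the two parts. If $P_B\ge\Theta$, then (L3) for $\mathcal B$ gives $\Phi^\circ\ge3h$. If $P_B\le-\Theta$, the guard is on, so $\Phi^\circ\ge-3h+6h$. In both cases $\Phi\ge2h$.

Now let $|P_B|<\Theta$. If the trigger is off, then $\Phi^\circ\ge-\delta$. Otherwise $P_A>\Theta'$, so $\Phi^\circ\ge h-h/2$. Finally, $P\ge\Theta'+37\Theta$ implies

$$
P_A/12-P_B\ge\Theta'/12+2\Theta.
$$

The trigger is then on, so $\Phi^\circ\ge3h$ and $\Phi\ge2h$. ∎

Fix a power of two $n\ge2$, and put

$$
L=1+\log_2n,\qquad H=\frac1{16L^2},\qquad\epsilon=\frac H{4n}.
$$

**Lemma 2 (Concatenation).** *From a $(T,1,\delta,\Theta)$-lock with $\delta+5/\Theta<\epsilon$, the construction below gives an $(nT,H,H,6nL\Theta)$-lock.*

*Proof.* Take $n$ copies, and increase the ranks in copy $j$ by $(j-1)T$. Add one *floor* piece of rank $nT$. Let $\mathbf 1_j$ be the indicator of copy $j$, and $P_j$ its total load. For each $j$, add the following relays, all of width $\Theta$:

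- a guard $g_j$, with amplitude $2$, threshold $0$ and pattern $-\mathbf 1_j$;
- for each of the $L$ values $q\in\{1,2,4,\dots,n\}$, a transfer $s_{jq}$, with amplitude $1/(2L)$, threshold $2n\Theta/q$ and pattern $\mathbf 1_j-\mathbf 1/(2qL)$.

Choose the constants so that the floor equals $Y-H/2$ and piece $i$ of copy $j$ equals

$$
Y+\Big[\varphi_i+2g_j-\frac1{2L}\sum_qs_{jq}-j\epsilon\Big],\qquad Y=\sum_{j',q}\frac{s_{j'q}}{4qL^2}-\frac H4.
$$

Replacing the new relays by their nominal values changes a bracket by at most $2.5/\Theta$. It changes $Y$ by at most $n/(2L^2\Theta)\le H/4$. Thus, with $Z=\sum_{j,q}s_{jq}^\circ/(4qL^2)\ge0$,

$$
Z-H/2\le Y\le Z.
$$

The floor gives $\Phi\ge Z-H\ge-H$. If $p=0$, then $Y$ and all brackets are nonpositive. This proves (L2) and the first part of (L3).

For the remaining claims we may assume that $\operatorname{rk}(p)=(j-1)T+t$, with $j\le n$ and $0\le t<T$. The floor and the copies after $j$ carry no load. Their pieces are therefore at most

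$$
Y-(j+1)\epsilon+2.5/\Theta.\tag{2}
$$

We claim that some bracket in the first $j$ copies is at least $-j\epsilon-\delta$ when the new relays take nominal values. There are three cases.

- Some $P_{j'}\le-\Theta$. Then $j'\le j$ and its guard is on, giving a bracket of at least $-1+2-\frac12-j\epsilon$.
- $P_j\ge\Theta$. Then (L3) for copy $j$ gives a bracket of at least $1-\frac12-j\epsilon$.
- Neither holds. Then $P>-n\Theta$ and $P_j-P/(2qL)\le2n\Theta/q$ for every $q$. All transfers of copy $j$ are off, and (L3) gives the claim.

The corresponding piece is at least $Y-j\epsilon-\delta-2.5/\Theta$, which exceeds (2). Hence every maximal piece lies in the first $j$ copies, and (L1) follows from (L1) for copy $j$.

Finally, suppose that $P\ge6nL\Theta$. Sort the totals as $P_{(1)}\ge\dots\ge P_{(n)}$. Grouping the indices dyadically gives $P\le\sum_qq\max\{P_{(q)},0\}$. So $P_{(q)}\ge P/(qL)$ for some $q$. Each of the $q$ largest totals satisfies

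$$
P_{j'}-\frac P{2qL}\ge\frac P{2qL}\ge\frac{3n\Theta}q\ge\frac{2n\Theta}q+\Theta.
$$

These $q$ transfers are on. Hence $Z\ge4H$ and $\Phi\ge3H$. ∎

### A.3 The Recursion

**Lemma 3.** *For an integer $m\ge0$, let $\Lambda=2^{14}L^3$, $Q=2^{12}nL^2\Lambda^m$ and $\Theta=Qn^m$. There is an $(n^m,1,1,\Theta)$-lock of size at most $\Theta$ and reach at most $U=n\Lambda^m$. Its amplitudes and widths are rational, with $w_k\le\Theta$ and $c_k\le20nw_k$.*

*Proof.* For $m=0$, take the single piece $\varphi\equiv0$ and no relays.

Let $\mathcal L$ be the lock for $m$. Start from $\mathcal L$ scaled by $2^{-6L}$. Apply Lemma 1 for $h=2^{-6L},\dots,\frac14,\frac12$, each time taking $\mathcal B$ to be $\mathcal L$ scaled by $3h$. These values of $h$ sum to less than one. We obtain an $(n^m,1,\delta,\Theta_1)$-lock with

$$
\delta=2^{-6L}+24/\Theta,\qquad\Theta_1=228L\Theta.
$$

Its size is at most $16\Theta$, and its reach is at most $2U+8$. Moreover,

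$$
\delta+\frac5{\Theta_1}\le\frac1{128nL^2}+\frac{29}{4096nL^2}<\epsilon.
$$

Apply Lemma 2, which adds at most $2n$ to the reach, and scale by $1/H$. The new load parameter, size and reach are at most

$$
6nL\Theta_1\le\Lambda n\Theta,\qquad16L^2n(16\Theta+2.5\Theta_1)\le\Lambda n\Theta,\qquad16L^2(2U+8+2n)\le\Lambda U.
$$

The new widths are $\Theta$ and $\Theta_1$. The new ratios $c_k/w_k$ are at most $\max\{19L+1,2n\}\le20n$. ∎

## B Complete Proof of the Lower Bound

We use standard properties of the Moreau envelope $f(x)=\min_y\{\Psi(y)+\frac12\|x-y\|^2\}$ of a finite maximum $\Psi$ of affine pieces. It is convex and $1$-smooth, and every piece $\varphi$ satisfies

$$
\varphi-\tfrac12\|\nabla\varphi\|^2\le f\le\Psi.
$$

The minimizer is $y=x-\nabla f(x)$. The gradient $\nabla f(x)$ is a convex combination of the gradients of the pieces that are maximal at $y$.

### B.1 Realizing a Lock on a Cube

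On a cube $\mathcal K=[-r,r]^d$, let $\chi_\theta$ denote soft-thresholding at level $\theta\ge0$ followed by clipping. For $\psi=\lambda\|\cdot\|_1$, we have $\operatorname{Mir}_\tau=\chi_{\tau\lambda}$.

**Lemma 4.** *For every integer $T\ge1$, there are a number $1\le\Gamma\le\mathcal E(T)$, a cube $\mathcal K$ with $r\le1/2$, finitely many affine functions $\varphi_i$, a symmetric convex set $\mathcal T$, and subspaces $W_0\subseteq\dots\subseteq W_T$ such that:*

- **(a)** *$\operatorname{diam}(\mathcal K)^2\le\Gamma T$, and $\mathcal T$ contains $\mathcal K/(\Gamma T)$ and every $\nabla\varphi_i$.*
- **(b)** *$|\varphi_i|\le\Gamma$ on $\mathcal K+\mathcal T$. In particular, $|\langle\nabla\varphi_i,e\rangle|\le\Gamma$ for $e\in\mathcal T$, and $\|\nabla\varphi_i\|^2\le\Gamma$.*
- **(c)** *Some $x^\star\in\mathcal K$ has $\max_i\varphi_i(x^\star)\le-1/4$.*
- **(d)** *Let $t<T$, $\omega\in W_t$, $\theta\ge0$ and $y\in\chi_\theta(\omega)+\mathcal T$. Then $\max_i\varphi_i(y)\ge1/2$, and every maximal piece has its gradient in $W_{t+1}$.*

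*Proof.* Apply Lemma 3 with

$$
\log_2n=\big\lceil\sqrt{\ln(4T)\ln\ln(4T)}\big\rceil,\qquad m=\lceil\log_nT\rceil.
$$

Put $T'=n^m\in[T,QT]$ and $\Gamma=2Q^5$. Since $\ln Q=O(\ln n+m\ln L)$, we have $\Gamma\le\mathcal E(T)$.

*The exit relay.* Add $7/4$ to every piece. Add a relay with amplitude $2$, pattern $\mathbf 1$, and threshold and width both equal to $\Theta=QT'$. Consider a load of rank less than $T'$. The old maximum is at least $-1$, and it is at least $1$ unless the new relay is off. Hence every compatible state has

$$
\Phi\ge3/4-2/\Theta\ge1/2.\tag{3}
$$

Property (L1) persists. The network now has size at most $3QT'$ and reach at most $Q/2$. It also satisfies $c_k+w_k/2\le Qw_k$.

*The reference piece.* Put $\mu_k=a_kw_k$. Introduce one more variable $s_0$, with $a_0=32Q$, $\mu_0=Q^4T'$ and $w_0=\mu_0/a_0$. Add the piece

$$
\varphi_0=a_0\Big(\frac78-s_0+\frac4{\mu_0}\sum_{k\ne0}a_k\big(c_k+\tfrac{w_k}2\big)s_k\Big).
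$$

When all $|s_k|\le2$, the last term in parentheses has absolute value at most $24/Q^2$. Every piece, including $\varphi_0$, satisfies $|\partial\varphi_i/\partial s_k|\le a_k$.

*Coordinates.* Choose a positive integer $D$ for which every $d_k=D\mu_k$ is an integer. Give variable $k$ its own group $I_k$ of $d_k$ coordinates, and set

$$
r=\frac1{2\sqrt D},\qquad s_k(x)=\frac12+\frac1{2rd_k}\sum_{l\in I_k}x_l,\qquad\mathcal T=\{e:|\langle\nabla s_k,e\rangle|\le1/w_k\text{ for all }k\}.
$$

The vectors $\nabla s_k$ are orthogonal, with squared norms $1/\mu_k$. Also $\operatorname{diam}(\mathcal K)^2=\sum_k\mu_k\le2Q^4T'$ and $w_k\le\Gamma T$. This gives (a).

On $\mathcal K+\mathcal T$ we have $|\varphi_0|\le32Q$ and $|\varphi_i|\le Q$ for $i\ne0$, which gives (b). For (c), set $s_0$ and the exit relay to $1$ and all other variables to $0$, and use (L2).

*Proof of (d).* Let $W_t$ be spanned by $\nabla\varphi_0$ and the gradients of the pieces of rank at most $t$. Write

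$$
\omega=-p_0\nabla\varphi_0-\sum_{i\ne0}p_i\nabla\varphi_i,\qquad\operatorname{rk}(p)\le t,
$$

and put $x=\chi_\theta(\omega)$.

If $s_0(x)<3/4$, then $\varphi_0(y)\ge a_0(1/8-1/w_0-24/Q^2)\ge2Q$. The reference piece is the only maximal piece, and (d) holds.

Otherwise, let $\zeta$ be the common value of $\omega$ on $I_0$. Then $\zeta\ge\theta+r/2$, so $p_0>0$. With $\tilde p=\mu_0p/(4a_0p_0)$, the common value of $\omega$ on $I_k$, for $k\ne0$, is

$$
\frac{4\zeta}{w_k}\Big(\langle v_k,\tilde p\rangle-c_k-\frac{w_k}2\Big).
$$

This is at most $-2\zeta$ if relay $k$ is off under $\tilde p$, and at least $2\zeta$ if it is on. Since $2\zeta\ge\theta+r$, we get $s_k(x)=0$ and $s_k(x)=1$ respectively. Thus $s(y)$ is compatible with $\tilde p$, and (d) follows from (3) and (L1). ∎

### B.2 Proof of Proposition 1

Put $\rho^2=6\Gamma^2T$ and $\Xi=152\Gamma J$. Let $\mathcal X$ be the product of $J$ blocks

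$$
\{(\rho\xi,x):0\le\xi\le\Xi,\ x\in\xi\mathcal K\}.
$$

Each block has the *homogenized* pieces $\varphi_i(0)\xi+\langle\nabla\varphi_i,x\rangle$ and one *sentinel* piece $6\Gamma(5-\xi)$. Subtract $37\Gamma j$ from all pieces of block $j$. Let $f$ be the Moreau envelope of the overall maximum.

For $j\le J$ and $0\le t<T$, let $V_{(j-1)T+t}$ consist of the vectors that are arbitrary before block $j$, lie in $\mathbb R\times W_t$ on block $j$, and vanish afterwards. For $i\ge JT$, let $V_i$ be the whole space.

Take $\omega\in V_{(j-1)T+t}$. Its projection vanishes after block $j$, so it lies in $V_{jT}$. This proves the second inclusion in item 1.

For the first inclusion, pass from $\Pi\omega$ to its Moreau minimizer. In each block this changes $(\xi,x)$ to $(\xi',x+e)$, where

$$
|\xi'-\xi|\le6\Gamma/\rho^2=1/(\Gamma T),\qquad e\in\mathcal T.
$$

We evaluate the pieces of block $j$ there, omitting the offset.

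- Suppose that $\xi<3$. By (b), every homogenized piece is at most $3\Gamma+\Gamma+\Gamma$. The sentinel exceeds $6\Gamma$, so it is the only maximal piece of the block.
- Suppose that $\xi\ge3$. The projection has $x=\xi u$ with $u=\chi_0(\omega_x/\xi)$, where $\omega_x\in W_t$ is the corresponding part of $\omega$. Since $\xi'\ge2$, property (a) gives
$$
\frac{x+e}{\xi'}=u+\frac{(\xi-\xi')u+e}{\xi'}\in u+\mathcal T.
$$
The homogenized pieces equal $\xi'\varphi_i((x+e)/\xi')$, so (d) applies.

In both cases the block maximum is positive, and its maximal pieces have gradients in $\mathbb R\times W_{t+1}$. A later block has $\xi=0$, so its maximum is at most $36\Gamma$. The offsets prevent it from being maximal overall. This proves item 1.

At the point with $(\xi,x)=(\Xi,\Xi x^\star)$ in every block, $f\le-\Xi/4=-38\Gamma J$. If the last block vanishes, its sentinel gives

$$
f\ge30\Gamma-37\Gamma J-3/T\ge-37\Gamma J.
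$$

The gap is therefore at least $\Gamma J$. Moreover,

$$
\|\nabla f\|^2\le6\Gamma,\qquad\tfrac12\operatorname{diam}(\mathcal X)^2\le B_0:=10^5\Gamma^4J^3T.
$$

Replace $\mathcal X$ by $\gamma\mathcal X$ and $f$ by $\beta\gamma^2f(\cdot/\gamma)$, where $\gamma^2=B/B_0$. Items 2 and 3 follow. ∎

### B.3 Proof of Theorem 1

Use Proposition 1 with $J=4S$ and $T=\lceil N/S\rceil$. Since $N\ge R\ge S$, we have $N\le ST\le2N$. Set

$$
\pi=\min\Big\{1,\frac{\beta^2B}{S^2N\sigma^2}\Big\}.
$$

Each query independently *succeeds* with probability $\pi$ and returns $\nabla f/\pi$. Otherwise it returns zero. This oracle is unbiased, and item 3 bounds its variance by $\sigma^2$.

Let $Z$ be the sum, over the rounds, of the largest number of successes of any client. By Jensen's inequality,

$$
\mathbb EZ\le R\ln\big(M(1+(e-1)\pi)^K\big)\le R\ln M+2KR\pi.
$$

If $N=KR$, then $Z\le N$ always. Otherwise put $A=\beta\sqrt{BKR}/(S\sigma)$. Then $N=2R\ln(eM)+2A$ and $2KR\pi\le2A^2/N\le A$, so $\mathbb EZ\le N/2$. In both cases, $Z\le N$ with probability at least $1/2$.

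By item 1, the final pool lies in $V_{Z+ST}$. When $Z\le N$, this index is at most $2ST<(J-1)T$. Item 2 gives

$$
\mathbb E[\phi(\hat x)]-\phi^\star\ge\frac{\beta B}{64\,\mathcal E(T)SN}.
$$

Substituting the definition of $N$ proves the first statement.

For the cube, take $S=1$ and $T=\lceil N\rceil$, and use Lemma 4 directly. Append $d'=\lceil r^{-2}\rceil$ coordinates. Let $s'$ be their sum divided by $2rd'$, and let $f$ be the Moreau envelope of $\max\{\max_i\varphi_i,\ \frac14-s'\}$.

Mirror images of $W_T$ vanish on the new coordinates. At their Moreau minimizers $s'\ge0$, so the new piece is at most $1/4$. By (d), $\omega\in W_t$ with $t<T$ implies $\nabla f(\chi_\theta(\omega))\in W_{t+1}$.

Hence the output of a purely dual method has $s'=0$ whenever $Z\le T$. Since $\|\nabla s'\|^2\le1/4$, its value is at least $1/8$, while the minimum of $f$ on the cube is at most $-1/4$. If $\lambda\|x\|_1\le1/8$ on the cube, the composite gap is at least $1/4$.

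Here $\|\nabla f\|^2\le\Gamma$, and we may take $B_0=3\Gamma T$. The same scaling and oracle complete the proof. ∎

## C Proof of Theorem 2

In epoch $j$, the point $x_k$ minimizes over $\mathcal X$ the $1$-strongly convex function

$$
F_k(x)=\tfrac12\|x-y_j\|^2+\eta\sum_{i<k}\big(f(x_i)+\langle g_i,x-x_i\rangle+\psi(x)\big).
$$

Strong convexity, smoothness, $\eta\beta\le1/2$ and Young's inequality give

$$
F_{k+1}(x_{k+1})\ge F_k(x_k)+\eta\phi(x_{k+1})-\eta^2\|g_k-\nabla f(x_k)\|^2.
$$

Sum over $k$, and use $F_0\ge0$ and $F_n(u)\ge F_n(x_n)+\frac12\|u-x_n\|^2$. For any feasible $u$ determined before the epoch, convexity and unbiasedness yield

$$
\eta n\,\mathbb E[\phi(a_j)-\phi(u)]\le\tfrac12\mathbb E\big[\|u-y_j\|^2-\|u-x_n\|^2\big]+\eta^2n\sigma^2.
$$

Let $x^\star$ be a minimizer, and take $u=(1-\alpha_j)a_{j-1}+\alpha_jx^\star$. Then $u-y_j=\alpha_j(x^\star-z_{j-1})$ and $u-x_n=\alpha_j(x^\star-z_j)$. With $\Delta_j=\mathbb E\phi(a_j)-\phi^\star$, we obtain

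$$
\frac{\eta n}{\alpha_j^2}\big(\Delta_j-(1-\alpha_j)\Delta_{j-1}\big)\le\tfrac12\mathbb E\big[\|x^\star-z_{j-1}\|^2-\|x^\star-z_j\|^2\big]+\frac{\eta^2n\sigma^2}{\alpha_j^2}.
$$

We have $\alpha_1=1$ and $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$. Telescoping gives $\Delta_S\le4B/(\eta nS^2)+\eta\sigma^2S$. Substitute $\eta$. ∎

## D Proof of Theorem 3

Notation in this appendix is local. Call a real matrix *accretive* if its symmetric part is positive definite. Sums and inverses of accretive matrices are accretive. For accretive $M$, write $\|v\|_M^2=\langle v,Mv\rangle$.

Call a matrix *Dirichlet* if its off-diagonal entries are nonpositive and its row sums are positive. Its inverse is entrywise nonnegative, and its principal submatrices and Schur complements are Dirichlet.

### D.1 Two Matrix Lemmas

**Lemma 5.** *Let $H$ be a strictly lower triangular $K\times K$ matrix. Suppose that, for all $(p,g)\ne0$,*

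$$
\langle p,Gp+Hg\rangle+\langle g,M(g-Gp)\rangle>0.\tag{4}
$$

*Then $\operatorname{tr}(MG)\le4K$.*

*Proof.* Both $G$ and $M$ are accretive. Put $P=(H+2I)M^{-\top}$. Taking $g=2M^{-\top}p$ in (4) gives $2\langle p,Pp\rangle>\langle p,Gp\rangle$, so $P$ is accretive.

The principal square root $X=(H+2I)^{1/2}$ has trace $\sqrt2K$. The matrix $Y=P^{-1}X$ is accretive, because

$$
Y^{-1}=\frac2\pi\int_0^\infty(u^2I+PM^\top)^{-1}P\,du=\frac2\pi\int_0^\infty(u^2P^{-1}+M^\top)^{-1}du.
$$

Let $Z=(Y+Y^\top)/2$. Then $YZ^{-1}Y^\top\succeq Z$, $PY=X$ and $M^\top=YX$. Therefore

$$
\operatorname{tr}(PZ)+\operatorname{tr}(MZ^{-1})\le\operatorname{tr}(XZ^{-1}Y^\top)+\operatorname{tr}(XZ^{-1}Y)=2\sqrt2K.
$$

Sum (4) over the pairs $p=2^{-1/4}Z^{1/2}e_t$ and $g=2^{1/4}Z^{-1/2}e_t$. Since $\operatorname{tr}H=0$,

$$
\operatorname{tr}(MG)\le2^{-1/2}\operatorname{tr}(GZ)+\sqrt2\operatorname{tr}(MZ^{-1})\le\sqrt2\big(\operatorname{tr}(PZ)+\operatorname{tr}(MZ^{-1})\big)\le4K.\qquad∎
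$$

**Lemma 6.** *Let $L,M$ be Dirichlet $K\times K$ matrices, $H$ strictly lower triangular, and $b\ge0$. Suppose that, for all $(x,g,a)\ne0$,*

$$
\langle x+Hg,Lx-ab\rangle+\langle g,M(g-x+aw)\rangle+a^2>0.\tag{5}
$$

*Then $\|w\|_M\le6\sqrt K$.*

*Proof.* Put $G=L^{-1}$ and $h=Gb\ge0$. We make three substitutions in (5).

- With $a=0$ and $x=Gp$, Lemma 5 gives $\operatorname{tr}(MG)\le4K$.
- With $a=1$, $x=h$ and $g=(h-w)/2$, we get $\|h-w\|_M\le2$.
- With $a=1$, $g=0$ and $x=h-cGe_t$, optimizing over $c$ gives $h_t^2\le4G_{tt}$.

The vectors $G_{tt}\mathbf 1-Ge_t$ and $G_{tt}h-h_tGe_t$ vanish at $t$, and their images under $L$ are nonnegative away from $t$. Hence both vectors are nonnegative. Using the first when $h_u\ge h_t$ and the second otherwise, we obtain

$$
G_{tt}-G_{ut}\ge\tfrac14h_t(h_t-h_u).
$$

Consequently,

$$
\operatorname{tr}(MG)=\sum_t\Big((M\mathbf 1)_tG_{tt}+\sum_{u\ne t}|M_{tu}|(G_{tt}-G_{ut})\Big)\ge\tfrac14\|h\|_M^2.
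$$

Thus $\|w\|_M\le4\sqrt K+2\le6\sqrt K$. ∎

### D.2 Fixed Coefficients

By scaling, assume that $\beta=1$ and $B=2$. Put $A=6\sum_j\sqrt{K_j}$. We seek vectors $x_t,g_t,x_*$ with $\|x_*\|=1$. Setting $x_0=0$, $y_t=x_t-g_t$ and $y_*=x_*$, and defining $\omega_t$ as in (1), we require

$$
\langle\omega_t-x_t,x_t-x_u\rangle\ge0,\qquad\langle g_t,y_t-y_v\rangle\ge0,\qquad\|g_t\|^2\ge\|x_*\|^2/A^2\tag{6}
$$

for all $t\in[T]$, $u\in[T]\cup\{0,*\}$ and $v\in[T]\cup\{*\}$.

These conditions are linear in the Gram matrix. They imply

$$
\|x_t\|\le\|\omega_t\|,\qquad\|g_t\|\le\|x_t-x_*\|.\tag{7}
$$

By induction, $x_*=0$ forces every vector to vanish. Any nonzero solution can therefore be normalized.

Suppose that there is none. By the minimax theorem on Gram matrices of trace one, some nonnegative combination of the quadratic forms in (6) is negative definite. After a perturbation, all multipliers are positive.

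The multipliers define Dirichlet matrices $\mathsf L,\mathsf M$, a vector $\mathsf b\ge0$ and weights $\rho_t>0$, which we normalize by $\sum_t\rho_t=A^2$. For all nonzero $(x,g,a)\in\mathbb R^T\times\mathbb R^T\times\mathbb R$,

$$
\langle x-Wx+Hg,\mathsf Lx-a\mathsf b\rangle+\langle g,\mathsf M(g-x+a\mathbf 1)\rangle+a^2>\sum_t\rho_tg_t^2.\tag{8}
$$

In particular, $\mathsf M$ is accretive and $\|\mathbf 1\|_{\mathsf M}>A$.

Let $w^{(j)}$ vanish before epoch $j$ and satisfy $\mathsf Mw^{(j)}=\mathsf M\mathbf 1$ on all remaining indices. Then $w^{(1)}=\mathbf 1$ and $w^{(S+1)}=0$.

Fix epoch $j$, with index set $I$, and let $I'$ contain the later indices. In (8), let $x$ and $g$ vanish before $I$. Choose their later entries so that

$$
(\mathsf Lx-a\mathsf b)_{I'}=0,\qquad(\mathsf M^\top g)_{I'}=0.
$$

The terms involving $W$ disappear, and (8) implies (5) on $I$. Here $L,M$ are the Schur complements that eliminate $I'$ from the submatrices on $I\cup I'$, and

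$$
b=\mathsf b_I-\mathsf L_{II'}\mathsf L_{I'I'}^{-1}\mathsf b_{I'}\ge0,\qquad w=w^{(j)}_I.
$$

The vector $w^{(j)}-w^{(j+1)}$ vanishes before $I$ and equals $w$ on $I$. Its image under $\mathsf M$ vanishes on $I'$. Its $\mathsf M$-norm is therefore $\|w\|_M$, which is at most $6\sqrt{K_j}$ by Lemma 6. Summing over $j$ gives $\|\mathbf 1\|_{\mathsf M}\le A$, a contradiction.

### D.3 Adaptive Coefficients and a Bounded Domain

Truncate the coefficient functions at a level that they do not exceed when all $\|x_t\|\le1$ and $\|g_t\|\le2$.

Given a Gram matrix $\Sigma$ and $\theta\in[0,1]^T$, evaluate the coefficients at $\Sigma$ and multiply those of step $t$ by $\theta_t$. Map $(\Sigma,\theta)$ to the set of pairs $(\Sigma',\theta')$ such that $\Sigma'$ solves (6) for these coefficients with $\|x_*\|=1$, and

$$
\theta_t'=\Pi_{[0,1]}\big(\theta_t+1-\|x_t\|^2\big),
$$

where $\|x_t\|^2$ is read from $\Sigma$.

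This correspondence has a closed graph and nonempty convex values. By (7), its values are uniformly bounded. Kakutani's theorem gives a fixed point. Realize it by vectors in $\mathbb R^{2T+1}$, so that (6) holds with $\theta_t\omega_t$ in place of $\omega_t$.

If $\|x_t\|>1$, then $\theta_t=0$, and (7) forces $x_t=0$. Thus all $\|x_t\|\le1$ and $\|g_t\|\le2$, so the truncation is inactive. If $\theta_t<1$, then $\|x_t\|=1$, and hence $\theta_t>0$. In every case,

$$
\theta_t\langle\omega_t-x_t,x_t-x_u\rangle=\langle\theta_t\omega_t-x_t,x_t-x_u\rangle+(1-\theta_t)\langle x_t,x_t-x_u\rangle\ge0.
$$

Define

$$
\mathcal X=\operatorname{conv}\{0,x_*,x_1,\dots,x_T\},\qquad\mathcal C=\operatorname{conv}\{x_*,y_1,\dots,y_T\},\qquad f=\tfrac12\operatorname{dist}(\cdot,\mathcal C)^2.
$$

The set $\mathcal X$ lies in the unit ball, and $f$ is convex and $1$-smooth. The inequalities above say that $x_t=\Pi\omega_t$ and $\nabla f(x_t)=g_t$, so these vectors form the actual run of the method. Finally, $f(x_*)=0$, while

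$$
f(x_t)=\tfrac12\|g_t\|^2\ge\frac1{2A^2}=\frac{\beta B}{144\big(\sum_j\sqrt{K_j}\big)^2}.\qquad∎
$$
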